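# Do Not Cut a Neuron: The Exact Bias of Federated Learning with Masking Vectors on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking vectors let weak devices join federated learning (FL) by freezing part of the model. Existing analyses bound the resulting bias, and PerFedMask (Setayesh et al., 2023) selects its masks by minimizing such a bound. In this paper, we compute the bias itself for ReLU networks of any depth, near a minimizer whose only redundancy is the rescaling of neurons. It is governed by minimum-cost flows on the network graph. Say that the masks *cut* a neuron if its weights are not all trained by the same devices, and let $\epsilon$ measure the data heterogeneity between such groups of devices. With diminishing learning rates, the network function converges to a limit determined by a flow, and the weights diverge whenever this flow is nonzero. With a constant learning rate and one full-batch step per round, every run that stays near the minimizer with controlled curvature has an average excess loss equal, to leading order, to half the cost of a flow. If a neuron is cut, this cost is generically of order $\epsilon$ rather than $\epsilon^2$, however small the learning rate. Masks that cut no neuron are exactly those that avoid both effects. For arbitrary masks, a function-preserving step at the server restores linear convergence with excess loss $O(\epsilon^2)$.

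## 1 Introduction

In federated learning (FL), a server and many devices train one model by alternating local updates with aggregation. The devices differ both in their data and in their hardware. A common response to hardware differences is to give each device a masking vector that freezes some parameters. The server then averages each parameter over the devices that trained it. We call this set of devices the *cohort* of the parameter.

Setayesh et al. (2023) asked how the masks should be chosen. They derived a convergence bound with a residual bias term, and their algorithm PerFedMask minimizes this term over layer-wise masks. The underlying picture is that masking perturbs the gradient slightly, so that training settles near a minimizer. In this picture, a perturbation of size $\epsilon$ costs $O(\epsilon^2)$ in loss. However, the bound does not depend on how the parameters are connected, and it assumes that gradients and curvature stay bounded during training. This leaves a basic question: *On a neural network, where does masked training end up, and which masks let it converge?*

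We show that the picture fails for ReLU networks. Multiplying the incoming weights of a neuron by a positive number, and dividing its outgoing weights by the same number, does not change the network function. If the two sides of the neuron have different cohorts, one cohort can keep enlarging the neuron while the other keeps shrinking it. No loss can detect the resulting motion, so no loss opposes it. All neurons drift at once, and they are coupled through shared weights. We determine the outcome.

Our results are as follows. (1) With diminishing learning rates, minibatches and any number of local steps, the function converges and the squared weights grow along a minimum-cost flow. This gives the exact limiting bias (Theorem 1). (2) With a constant learning rate and one full-batch step per round, the loss floor of a run that stays near the minimizer is half the cost of a minimum-cost flow, which is linear in $\epsilon$ (Theorem 2). (3) A lower bound of the same order holds at any width and from any initialization (Theorem 3). (4) The masks that avoid these effects are exactly those that cut no neuron, and all other masks can be repaired at the server (Theorem 4).

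## 2 Related Work

**FL Algorithms with Masking Vectors.** PerFedMask combines fixed masks with the frozen head of FedBABU (Oh et al., 2022). Zhou et al. (2023) and Deng et al. (2025) bound the residual error of sub-model training under global smoothness. Shulgin & Richtárik (2023) compute the bias of subnetwork training on quadratics. Dabaja & El-Azouzi (2026) prove convergence of static partial training under a gradient alignment assumption, and recommend on empirical grounds that masks respect residual blocks. These analyses do not use the symmetries of the network. We show that, when a neuron is cut, uniform bounds on gradients and curvature can fail along the run itself.

**Rescaling Symmetry.** Gradient flow on a single loss conserves the imbalance between the incoming and outgoing weights of each ReLU neuron (Du et al., 2018). Finite steps and weight decay break this law (Kunin et al., 2021), and large steps reduce the imbalance (Ghosh et al., 2025). Masks break it at first order in the learning rate. The mechanism behind Theorem 2 is related to self-stabilization at the edge of stability (Cohen et al., 2021; Damian et al., 2023), and one step of its proof is a fluctuation–dissipation identity in the spirit of Yaida (2019). The balancing step in Section 5 is the equi-normalization of Stock et al. (2019). To our knowledge, the flow description of masked training is new.

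**Tools.** Lemma 1 is a continuous-time analogue of the boundedness of successive projections onto finitely many affine subspaces (Aharoni et al., 1984; Meshulam, 1996). Lemma 2 is a quantitative form of Birch's theorem (Birch, 1963) and of the entropic limit of linear programs (Cominetti & San Martín, 1994). We prove both in the forms needed here.

## 3 Problem Setting

There are $N$ devices. Device $n$ has a finite dataset with average loss $f_n$, and $F=\frac1N\sum_n f_n$. The head is frozen. The trainable weights are $w\in\mathbb R^E$, with $d=|E|$. Products $\odot$, quotients, powers, exponentials and logarithms of vectors are taken entrywise.

**Masking Vectors.** Device $n$ has a fixed mask $m_n\in\{0,1\}^E$. The cohort $S_e=\{n:(m_n)_e=1\}$ of every weight is nonempty, and $(k_n)_e=(m_n)_e/|S_e|$. In round $t$, every device starts from $w_n^1=w(t)$, and
$$
w_n^{i+1}=w_n^i-\eta_t\,m_n\odot\nabla f_n(w_n^i;B_n^i)\quad(i=1,\dots,\tau),\qquad w(t+1)=\sum_n k_n\odot w_n^{\tau+1}. \tag{1}
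$$
The batches $B_n^i$ are independent and uniform. This is the training phase of PerFedMask with full participation.

**Network Graph.** The network is a finite directed acyclic graph. Biases are edges from a constant input. The edges in $E$ are trainable, and the others, such as the head and identity shortcuts, are fixed. A hidden ReLU neuron is *free* if it has incoming and outgoing edges and all of them are trainable. Let $V\ne\emptyset$ be the set of free neurons. A free neuron is *cut* if two of its edges have different cohorts.

Define $A\in\mathbb R^{E\times V}$ by $A_{ej}=1$ if $e$ enters $j$, $A_{ej}=-1$ if $e$ leaves $j$, and $A_{ej}=0$ otherwise. The network function is invariant under $w\mapsto \exp(A\theta)\odot w$ for all $\theta\in\mathbb R^V$. Let $\mathcal C=\ker A^\top$, and let $\Pi$ be the orthogonal projection onto $\mathcal C$.

A *route* is a directed path in $E$ whose interior nodes are free and whose endpoints are not. Let $D\ge2$ be the largest length of a route. Every edge of $E$ lies on a route, and the indicator vector of a route belongs to $\mathcal C$. Merging all non-free nodes into one *ground* node gives a connected graph, so $A$ has full column rank.

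**Function Coordinates.** Fix $w^*$ with no zero entry. For $w$ with the same signs as $w^*$, put
$$
x=w^2/2,\qquad z=\log(w/w^*),\qquad y=\Pi z .
$$
The vector $y$ determines the network function, and $A^\top x$ is the vector of neuron imbalances. Let $\mathcal R(r)$ be the set of such $w$ with $\|y\|\le r$. This set contains all rescalings of $w^*$ and is unbounded. We write $f_n(w)=\phi_n(y)$ and $F(w)=\Phi(y)$, so that $w\odot\nabla f_n(w)=\nabla\phi_n(y)\in\mathcal C$. Finally, define
$$
v(y)=-\sum_n k_n\odot\nabla\phi_n(y),\qquad g(y)=v(y)+\nabla\Phi(y),\qquad b=A^\top g(0). \tag{2}
$$
In the limit of small steps, (1) becomes $\dot x=v(y)$. Near $y=0$ the imbalances therefore move with velocity close to $b$, however large they already are. We call $b$ the *drift*.

## 4 Theoretical Results on the Bias of the Global Model

Theorems 1, 2 and 4 use the following assumptions.

**Assumption 1.** *For some $r_0\in(0,1]$, every per-sample loss is $C^3$ on a neighborhood of $\mathcal R(r_0)$. Moreover, $\nabla\Phi(0)=0$, and $H=\nabla^2\Phi(0)$ is positive definite on $\mathcal C$.*

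**Assumption 2.** *For $\|y\|\le r_0$, both $g(y)$ and its Jacobian have norm at most $\epsilon$.*

Assumption 1 says that $w^*$ is a local minimizer that is nondegenerate apart from rescaling. In Assumption 2, $g_e=w_e\,\partial_e\big(F-\frac1{|S_e|}\sum_{n\in S_e}f_n\big)$. Thus only cohort averages need to be close to $F$, and individual devices may differ greatly. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the graph, $w^*$, $r_0$ and $\nabla\Phi$, unless stated otherwise.

**Example 1 (label shift).** All devices hold the same inputs, and $h(w)$ stacks the outputs on them. Let
$$
f_n(w)=\tfrac12\|h(w)-Y-\epsilon\delta_n\|^2,\qquad \textstyle\sum_n\delta_n=0,\qquad\|\delta_n\|\le1. \tag{3}
$$
Suppose that $Y=h(w^*)$, no pre-activation vanishes at $w^*$, and the Jacobian of $h$ at $w^*$ has its largest possible rank $d-|V|$. Then both assumptions hold, with $C\epsilon$ in place of $\epsilon$. Grigsby et al. (2022, 2023) study when deep networks attain this rank.

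For $\mu\in\mathbb R^V$, consider the minimum-cost flow problem
$$
\mathcal W(\mu)=\min\{\|p\|_1:\ p\ge0,\ A^\top p=\mu\}. \tag{4}
$$
It is feasible, because $A^\top$ is onto and $\mathcal C$ contains a positive vector. The function $\mathcal W$ is finite and sublinear, hence Lipschitz, and $\mathcal W(\mu)\ge c\|\mu\|$. With $x^*=(w^*)^2/2$, let
$$
\Psi(p)=\tfrac12\sum_e p_e\big(\log(p_e/x_e^*)-1\big).
$$
Let $P(y,\mu)$ be the unique minimizer of $\Psi(p)-\langle y,p\rangle$ among the optimal flows of (4).

As some weights grow and others vanish, the dynamics of $y$ become arbitrarily ill-conditioned. The next two lemmas give estimates that do not depend on the conditioning.

**Lemma 1.** *Let $y(s)\in\mathcal C$ be locally Lipschitz and satisfy $\dot y=\Pi[\lambda(s)\odot(-Hy+u(s))]$ almost everywhere, with arbitrary weights $\lambda_e(s)>0$. Then*
$$
\|y(s)\|\le C\Big(\|y(0)\|+\sup_{s'\le s}\|u(s')\|\Big).
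$$
*If $\int_0^\infty\min_e\lambda_e(s)\,ds=\infty$, then $\limsup_s\|y(s)\|\le C\limsup_s\|u(s)\|$.*

**Lemma 2.** *For each $y\in\mathcal C$ and $\mu\in\mathbb R^V$, there is a unique positive vector $x=X(y,\mu)$ with function coordinate $y$ and $A^\top x=\mu$. The map $X$ is smooth, and $X(y,s\mu)/s\to P(y,\mu)$ as $s\to\infty$. For $\|y\|,\|y'\|\le1$,*
$$
\|X(y,\mu)-X(y',\mu')\|\le C\|\mu-\mu'\|+C(1+\|\mu'\|)\|y-y'\|, \tag{5}
$$
$$
\|P(y,\mu)-P(y',\mu')\|\le C\|\mu-\mu'\|+C\|\mu'\|\,\|y-y'\|. \tag{6}
$$

We first consider diminishing learning rates. The schedules below include those of the form $a/(t+t_0)$ analyzed by Setayesh et al. (2023).

**Theorem 1.** *There are $\epsilon_0,r_1>0$ such that, under Assumptions 1–2 with $\epsilon\le\epsilon_0$, the following hold.*

*(a) The equation*
$$
v(y)=P\big(y,A^\top v(y)\big) \tag{7}
$$
*has a unique solution $y_\infty$ with $\|y_\infty\|\le r_1$. With $p=v(y_\infty)$,*
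$$
y_\infty=H^{-1}\big(g(0)-P(0,b)\big)+O(\epsilon^2),\qquad p=P(0,b)+O(\epsilon^2). \tag{8}
$$

*(b) Fix $\tau\ge1$, $w(0)\in\mathcal R(r_1)$, $a>0$ and $\alpha\in(1-\frac1{16D},1]$. Run (1) with $\eta_t=a(t+t_0)^{-\alpha}$, and let $s_t=\tau\sum_{j<t}\eta_j$. With probability tending to one as $t_0\to\infty$, the run stays in $\mathcal R(r_0)$ forever and*
$$
y(t)\to y_\infty,\qquad \frac{w_e(t)^2}{2s_t}\to p_e\quad\text{for every }e\in E. \tag{9}
$$

Lemma 1, Lemma 2 and Theorem 1 are proved in Appendices A, B and C.

**Remark 1.** *Equation (7) replaces the stationarity condition $v(y)=0$. The bias (8) is a nonlinear function of the heterogeneity, even at first order. For a single chain of neurons, $P(0,b)_e=g_e(0)-\min_{e'}g_{e'}(0)$. The cohort that prefers the smallest output magnitude then determines the limit on its own.*

With a constant learning rate, growing imbalance raises the curvature until the steps become unstable. Oscillation can then offset the drift. The next theorem computes the cost of that oscillation.

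**Theorem 2.** *Under Assumptions 1–2, run (1) with $\tau=1$, full batches and a constant learning rate $\eta>0$. Let $K\ge2$ and $r+K\epsilon\le c$. Suppose that*
$$
w(t)\in\mathcal R(r)\quad\text{and}\quad \eta\|\nabla^2F(w(t))\|\le K\qquad\text{for all large }t. \tag{10}
$$
*Then every limit point $\mathcal E$ of $\frac1T\sum_{t<T}\big(F(w(t))-F(w^*)\big)$ satisfies*
$$
\mathcal E\ \ge\ \tfrac12\mathcal W(-b)-C\epsilon(r+K\epsilon). \tag{11}
$$
*If also $\eta\le c$, then*
$$
\Big|\mathcal E-\tfrac12\mathcal W(-b)\Big|\le C\epsilon\Big(r+K\epsilon+\frac{\log K}{\log(1/\eta)}\Big). \tag{12}
$$

The proof is in Appendix D.

**Remark 2.** *The leading term $\frac12\mathcal W(-b)$ depends on neither $\eta$ nor $H$, and it is linear in the size of the heterogeneity. For one layer of free neurons it equals $\frac12\|b\|_1$. The usual stability threshold corresponds to $K=2$, whereas (11) allows $K$ to be a small multiple of $1/\epsilon$. We do not claim that every run satisfies (10). Appendix G exhibits runs that do, for all small $\eta$.*

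The next result needs neither assumption and allows the run to make large excursions. It covers over-parameterized networks.

**Theorem 3.** *Consider a fully connected ReLU network without biases, of any depth and width, with layer-wise masks and losses (3) for an arbitrary $Y$. Pick two trainable layers, and let $\delta$ be the difference between the averages of $\delta_n$ over their cohorts. Run (1) from any initialization with $\tau=1$, full batches and $\sum_t\eta_t=\infty$. Suppose that the weights stay bounded and that*
$$
\eta_t\|\nabla f_n(w(t))\|^2\le2Kf_n(w(t))\qquad\text{for all }n\text{ and all large }t. \tag{13}
$$
*Then every limit point $\mathcal E$ of the $\eta_t$-weighted averages of $\frac12\|h(w(t))-Y\|^2$ satisfies*
$$
\epsilon|\langle Y,\delta\rangle|\le\epsilon\|\delta\|\sqrt{2\mathcal E}+K(2\mathcal E+\epsilon^2). \tag{14}
$$
*If $\eta_t\to0$ and $\delta\ne0$, bounded weights alone imply $\mathcal E\ge\langle Y,\delta\rangle^2/(2\|\delta\|^2)$ for every $\epsilon>0$.*

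The proof is in Appendix E.

**Remark 3.** *Condition (13) follows from Assumption 1 of Setayesh et al. (2023) when $\eta_tL\le K$. For fixed $K$, $Y$ and $\delta$, inequality (14) gives $\mathcal E\ge(1-o(1))\,\epsilon|\langle Y,\delta\rangle|/(2K)$ as $\epsilon\to0$.*

## 5 Proposed Mask Design and Algorithm

We give two remedies. The first changes the masks. Join two trainable edges when they meet at a free neuron, and call the connected classes *units*. No neuron is cut if and only if every mask is a union of units. Mask selection should therefore be posed over units instead of layers.

In a residual network with identity shortcuts, no unit extends beyond one residual branch. In a fully connected network with at least three trainable layers, all weight matrices lie in one unit. Any mask that trains some but not all of these weights cuts a neuron.

The second remedy applies to arbitrary masks and adds no work on the devices.

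---

**Algorithm 1:** Masked training with balancing

1. **for** each communication round **do**
2. &emsp;The server replaces $w$ by $\exp(A\theta)\odot w$, where $\theta$ minimizes $\|\exp(A\theta)\odot w\|^2$.
3. &emsp;The devices and the server perform one round of (1).
4. **end for**

---

Line 2 is a convex problem, and it does not change the network function. Its optimality condition is $A^\top x=0$, so it sets $x=X(y,0)$.

**Theorem 4.** *Let Assumptions 1–2 hold with $\epsilon\le c$.*

*(a) Suppose that no neuron is cut. Then $b=0$ and $p=0$, and the weights converge in Theorem 1(b). With $\tau=1$, full batches, constant $\eta\le c$ and $\|w(0)-w^*\|\le c$, the weights converge linearly to a point with excess loss $O(\epsilon^2)$.*

*(b) Suppose that some neuron is cut, and consider Example 1. For every $(\delta_n)_n$ outside a hyperplane of $\{\sum_n\delta_n=0\}$, the cost $\mathcal W(-b)$ is a positive multiple of $\epsilon$. For each such $(\delta_n)_n$ and all sufficiently small $\epsilon$, the runs satisfying (9) have*
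$$
\|w(t)\|\to\infty,\qquad\|\nabla^2F(w(t))\|\to\infty .
$$
*If moreover no cohort contains all devices, then, outside finitely many further hyperplanes,*
$$
\liminf_t\ s_t^{-1/(D-1)}\|\nabla F(w(t))\|^2>0 .
$$

*(c) For arbitrary masks, run Algorithm 1 with $\tau=1$, full batches, constant $\eta\le c$ and $w(0)\in\mathcal R(c)$. The balanced weights converge linearly to a point with excess loss $O(\epsilon^2)$.*

The proof is in Appendix F.

**Remark 4.** *In part (b), the squared gradient norm, which nonconvex convergence bounds are meant to control, tends to infinity. This does not contradict those bounds, because their boundedness assumptions fail along the run. The design objective of PerFedMask is invariant under permutations of the parameters, so it cannot distinguish (a) from (b). Appendix G gives an example.*

## 6 Conclusion

We showed that the bias of masked training on ReLU networks is determined by minimum-cost flows. An optimal flow gives the limit under diminishing learning rates, and an optimal cost gives the loss floor under a constant one. Avoiding cut neurons, or balancing at the server, reduces this floor from order $\epsilon$ to order $\epsilon^2$.

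The exact formulas are local, and they exclude redundancies other than rescaling, such as those of normalization layers. Only Theorem 3 is global. The results for constant learning rates assume one full-batch step per round. With several local steps, client drift also acts on the imbalances, and we have not determined the floor. Partial participation and the accuracy after fine-tuning also remain open.

## A Proof of Lemma 1

Let $\mathbf 1_e$ be the $e$-th unit vector, put $\psi_e=H^{1/2}\Pi\mathbf 1_e$, and replace $y$ by $H^{1/2}y$. The equation becomes
$$
\dot y=-\sum_e\lambda_e\big(\langle\psi_e,y\rangle-u_e\big)\psi_e,\qquad\text{where}\quad\sum_e\psi_e\psi_e^\top=H .
$$
Let $\mathcal U$ be the finite family of subspaces of $\mathcal C$ of the form $\{\psi_e:e\in S\}^\perp$ with $S\subseteq E$. A subscript $U$ denotes orthogonal projection onto $U$. Let $\gamma$ and $\Gamma$ be the smallest and largest nonzero values of $\|(\psi_e)_U\|$ over $e\in E$ and $U\in\mathcal U$. Put $\beta_j=(\gamma/(8\Gamma))^{2j}$, and define the norm
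$$
\mathcal N(y)^2=\max_{U\in\mathcal U}\,(1+\beta_{\dim U})\|y_U\|^2 .
$$
Then $\|y\|\le\mathcal N(y)\le\sqrt2\|y\|$.

Let $y\ne0$, and let $U$ attain the maximum, with $j=\dim U\ge1$. Comparison with the whole space $\mathcal C$ gives $\|y-y_U\|^2\le\beta_j\|y_U\|^2$.

Suppose that $(\psi_e)_U\ne0$. Then $U'=U\cap\psi_e^\perp\in\mathcal U$ has dimension $j-1$, and
$$
\|y_{U'}\|^2=\|y_U\|^2-\frac{\langle\psi_e,y_U\rangle^2}{\|(\psi_e)_U\|^2}.
$$
Comparison with $U'$ gives
$$
\langle\psi_e,y_U\rangle^2\ge\gamma^2\,\frac{\beta_{j-1}-\beta_j}{1+\beta_{j-1}}\|y_U\|^2\ge\frac{\gamma^2\beta_{j-1}}4\|y_U\|^2=16\Gamma^2\beta_j\|y_U\|^2 .
$$
Hence $|\langle\psi_e,y-y_U\rangle|\le\frac14|\langle\psi_e,y_U\rangle|$. If $\mathcal N(y)\ge C\|u\|$ with $C$ large enough, then also $|u_e|\le\frac14|\langle\psi_e,y_U\rangle|$.

Edges with $(\psi_e)_U=0$ have $\langle\psi_e,y_U\rangle=0$. So, when $\mathcal N(y)\ge C\|u\|$,
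$$
\frac{d}{ds}\|y_U\|^2=-2\sum_e\lambda_e\langle\psi_e,y_U\rangle\big(\langle\psi_e,y\rangle-u_e\big)\le-\sum_e\lambda_e\langle\psi_e,y_U\rangle^2\le-c\min_e\lambda_e\,\|y_U\|^2 .
$$
At almost every $s$, the derivative of $\mathcal N(y)^2$ equals that of any branch attaining the maximum. Thus $\frac{d}{ds}\mathcal N(y)^2\le-c\min_e\lambda_e\,\mathcal N(y)^2$ almost everywhere on the set where $\mathcal N(y)>C\|u\|$. Both claims follow. ∎

## B Proof of Lemma 2

We work in the graph with the ground node, and extend every $\theta\in\mathbb R^V$ by zero at the ground. For a nonempty proper set $U$ of nodes, its *cut vector* $\chi$ equals $1$ on edges entering $U$, $-1$ on edges leaving $U$, and $0$ elsewhere. It is nonzero by connectivity. It also equals $A\theta$ for some $\theta$ with $\|\theta\|_\infty\le1$, so $\chi\perp\mathcal C$.

**Existence and smoothness.** The function $\Psi_y=\Psi-\langle y,\cdot\rangle$ is strictly convex and coercive, and its gradient at $x>0$ is $z-y$. The set $\{x\ge0:A^\top x=\mu\}$ contains a positive point, and $\Psi_y$ has infinite inward slope at the boundary. So $\Psi_y$ has a unique minimizer on this set, and the minimizer is positive. It is characterized by $z-y\perp\mathcal C$, that is, by $\Pi z=y$. This defines $X$.

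Differentials satisfy $dx=2x\odot dz$. If $dy=0$ and $d\mu=0$, then $dz\perp\mathcal C$ and $dx\in\mathcal C$, so $\sum_ex_e\,dz_e^2=0$. By the inverse function theorem, $X$ is smooth.

**Lipschitz bounds.** Suppose that $dy=0$, so that $dz=A\,d\theta$. Take an edge $e$ with $dx_e\ne0$. Let $U$ be the set of nodes at which $d\theta$ is at least the larger of its values at the endpoints of $e$. The cut vector of $U$ satisfies $\chi_e\ne0$ and $\chi\odot dx\ge0$. Hence
$$
|dx_e|\le\langle\chi,dx\rangle\le\|d\mu\|_1 .
$$
In particular, $\|X(y,\mu)\|\le C(1+\|\mu\|)$ for $\|y\|\le1$.

Suppose instead that $d\mu=0$, so that $dx\in\mathcal C$. Then $\sum_e dx_e^2/(2x_e)=\langle dx,dz\rangle=\langle dx,dy\rangle$. This gives $\|dx\|\le2\|x\|_\infty\|dy\|$. The two derivative bounds prove (5).

**The limit.** For $s>1$, the vector $p_s=X(y,s\mu)/s$ minimizes $\frac12(\log s)\|p\|_1+\Psi_y(p)$ over the feasible set of (4). Comparison with $P=P(y,\mu)$ gives
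$$
0\le\tfrac12(\log s)\big(\|p_s\|_1-\mathcal W(\mu)\big)\le\Psi_y(P)-\Psi_y(p_s).
$$
Since $\Psi_y$ is bounded below, $\|p_s\|_1\to\mathcal W(\mu)$. Every limit point of $p_s$ is thus an optimal flow with $\Psi_y\le\Psi_y(P)$, and so equals $P$. Applying (5) to $s\mu$ and $s\mu'$, dividing by $s$ and letting $s\to\infty$ proves (6). ∎

## C Proof of Theorem 1

**Step 1: the fixed point.** Since $A^\top v=A^\top g$, equation (7) says that $y$ is a fixed point of
$$
\mathcal T(y)=y-H^{-1}\big[\nabla\Phi(y)-g(y)+P(y,A^\top g(y))\big].
$$
The bracket lies in $\mathcal C$. By (6) and $P(y,0)=0$, the map $y\mapsto P(y,A^\top g(y))$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz. Hence $\mathcal T$ is $C(r+\epsilon)$-Lipschitz on $\|y\|\le r$, and $\|\mathcal T(0)\|\le C\epsilon$.

Choose $r\le r_0/4$ small, then $r_1<r/4$ small, and then $\epsilon_0$ small. The contraction principle gives a unique fixed point in $\|y\|\le r$, and $\|y_\infty\|\le C\epsilon\le r_1$. Substituting this bound into (7) gives (8).

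**Step 2: confinement in continuous time.** Consider a positive, locally Lipschitz curve in the region $\|y\|\le r_0$ with
$$
\dot x=v(y)+u(s),\qquad\|y(0)\|\le2r_1,\qquad\|u(s)\|\le r_1. \tag{15}
$$
With $\lambda=1/(2x)$, we have $\dot y=\Pi[\lambda\odot(v(y)+u)]$. As long as $\|y\|\le r$, we have $\|v(y)+u+Hy\|\le Cr^2+\epsilon+r_1$. Lemma 1 then gives $\|y\|\le C(r_1+r^2+\epsilon)\le r/2$. By continuity, on the whole interval of definition,
$$
\|y(s)\|\le r/2,\qquad\|x(s)\|\le\|x(0)\|+Cs. \tag{16}
$$

**Step 3: convergence in continuous time.** Suppose that (15) holds on $[0,\infty)$ and that $u(s)\to0$. Let $M=\limsup_s\|y(s)-y_\infty\|$. We have $\frac d{ds}A^\top x=A^\top g(y)+A^\top u$ and $A^\top p=A^\top g(y_\infty)$. Therefore
$$
\limsup_s\|A^\top x(s)/s-A^\top p\|\le C\epsilon M .
$$
Use (5) to compare $x=X(y,A^\top x)$ with $X(y_\infty,sA^\top p)$. Since $\|A^\top p\|\le C\epsilon$ and $X(y_\infty,sA^\top p)/s\to p$, we obtain
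$$
\limsup_s\|x(s)/s-p\|\le C\epsilon M. \tag{17}
$$

The flow $p$ is optimal in (4). By linear programming duality, there is $\xi=A\theta$ with $\xi_e\le1$ for all $e$ and $p\odot\xi=p$. The entries of $\xi$ sum to zero along every route, so $\|\xi\|_\infty\le D$. Moreover, $\Pi[\lambda\odot x\odot\xi]=\frac12\Pi\xi=0$. Subtracting $1/s$ times this identity from the equation for $y$ gives, for $s\ge1$,
$$
\dot y=\Pi\Big[\lambda\odot\Big(v(y)-v(y_\infty)+(p-x/s)\odot\xi+u\Big)\Big].
$$
Here $v(y)-v(y_\infty)=-H(y-y_\infty)+O\big((r+\epsilon)\|y-y_\infty\|\big)$. By (16), $\int^\infty\min_e\lambda_e\,ds=\infty$. Lemma 1, applied to $y-y_\infty$, and (17) give $M\le C(r+\epsilon)M$. For small $r$ and $\epsilon_0$ this forces $M=0$. Then (17) gives $x(s)/s\to p$.

**Step 4: the stochastic iteration.** In this step, constants may also depend on the data, $\tau$, $a$, $\alpha$ and $w(0)$, but not on $t$ or $t_0$. Write $\nu=t+t_0$, and take $t_0$ large. Along a route, $\sum z_e=\sum y_e$. Thus
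$$
c\le\prod_{e\in\text{route}}x_e\le C\qquad\text{on }\mathcal R(r_0). \tag{18}
$$
Let $T^*\ge1$ be the first $t$ with $w(t)\notin\mathcal R(r)$ or $\|x(t)\|_\infty>\nu^{1/(16D)}$. For $t<T^*$, (18) gives $1/x_e(t)=O(\nu^{1/16})$. Since $\eta_t=O(\nu^{-15/16})$, we have $\eta_t/x_e(t)=O(\nu^{-7/8})$.

On $\mathcal R(2r)$, every scaled batch gradient $w\odot\nabla f_n(w;B)$ is a bounded Lipschitz function of $y$. By induction over the local steps, each step multiplies each weight by $1+O(\nu^{-7/8})$ and stays in $\mathcal R(2r)$. The same then holds for the aggregated model. Expanding the squares gives
$$
x(t+1)=x(t)+\tau\eta_t\big[v(y(t))+\zeta_t+O(\nu^{-7/8})\big],
$$
where
$$
\zeta_t=\frac1\tau\sum_{n,i}k_n\odot w(t)\odot\big[\nabla f_n(w(t))-\nabla f_n(w(t);B_n^i)\big].
$$
Set $\zeta_t=0$ for $t\ge T^*$. These are bounded martingale differences, and $\sum_{j\ge t}\eta_j^2=O(\nu^{-7/8})$. So $R_t=\tau\sum_{j\ge t}\eta_j\zeta_j$ exists almost surely. Azuma's inequality gives
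$$
\Pr\big(\|R_t\|_\infty>\nu^{-1/4}\big)\le2d\exp(-c\nu^{3/8}).
$$
With probability tending to one as $t_0\to\infty$, we therefore have $\|R_t\|_\infty\le\nu^{-1/4}$ for all $t$. We work on this event.

Let $\tilde x(s)$ interpolate linearly between the values $x(t)+R_t$ at the times $s_t$. For $t<T^*$ and $s\in(s_t,s_{t+1})$,
$$
\frac{\tilde x_e(s)}{x_e(t)}=1+O(\nu^{-3/16}),\qquad \dot{\tilde x}(s)=v(y(t))+O(\nu^{-7/8}). \tag{19}
$$
Thus $\tilde x$ satisfies (15) up to time $s_{T^*}$, with $u=O(\nu^{-3/16})$.

Suppose that $T^*$ is finite. The last step preserves signs, and (16) and (19) give $\|y(T^*)\|<r$. At $t=T^*$ they also give
$$
\|x(t)\|=O(1+s_t)=O(\nu^{1-\alpha}\log\nu)=o(\nu^{1/(16D)}).
$$
For large $t_0$ this contradicts the definition of $T^*$. Hence $T^*=\infty$. Since $s_t\to\infty$, Step 3 applies to $\tilde x$, and (19) transfers its conclusions to $x(t)$. This proves (9). ∎

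## D Proof of Theorem 2

We need one more fact about the cut vectors of Appendix B.

**Lemma 3.** *For every $\omega\in\mathbb R^E$, there is a cut vector $\chi$ such that*
$$
\chi_e\omega_e\ge\|\omega\|_\infty/|V|-2\|\Pi\omega\|_\infty\qquad\text{whenever }\chi_e\ne0 .
$$

*Proof.* Write $\omega=\Pi\omega+A\theta$. Sort the $|V|+1$ values of $\theta$, including the zero at the ground. Two consecutive values differ by at least $\|A\theta\|_\infty/|V|$. Let $\chi$ be the cut vector of the nodes after this gap. On its support, $\chi_e\omega_e\ge\|A\theta\|_\infty/|V|-\|\Pi\omega\|_\infty$. Now use $\|A\theta\|_\infty\ge\|\omega\|_\infty-\|\Pi\omega\|_\infty$. ∎

Put $\beta=r+K\epsilon$. Every edge lies on a route, so $\Pi\mathbf 1_e\ne0$. Hence, on $\mathcal R(r)$ with $r$ small,
$$
w_e^2\,\partial_e^2F(w)=\langle\Pi\mathbf 1_e,H\Pi\mathbf 1_e\rangle+O(r)\ge c. \tag{20}
$$
Condition (10) therefore gives $\eta/x_e\le CK$. By (18), the tail of the sequence $x(t)$ lies in a compact subset of the positive orthant.

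We write $\Delta$ for the increment over one round. A bar denotes the limit of time averages along a subsequence that realizes $\mathcal E$ and on which all averages below converge. By compactness, the increment of any continuous function of $x$ has average zero. Also, $\overline{\|y\|^2}\le C\mathcal E$.

One round multiplies $w$ entrywise by $1+\rho>0$, where $\rho=\eta v/(2x)$. Thus
$$
\Delta z=\log(1+\rho),\qquad\Delta x=\eta(v+q),\qquad q=\tfrac12v\odot\rho=\frac{\eta v^2}{4x}\ge0. \tag{21}
$$
Let $Q=\|q\|_1$. We show that $\overline Q$ is close to both $2\mathcal E$ and $\mathcal W(-b)$.

**Step 1: relative steps are small.** Apply Lemma 3 to $\Delta z$, and let $M=\|\Delta z\|_\infty/|V|-2\|\Delta y\|_\infty$. Suppose that $M>0$. Since $v_e$ and $\Delta z_e$ have the same sign, $\chi_ev_e>0$ on the support of $\chi$. On that support,
$$
|v_e|\le\langle\chi,v\rangle=\langle\chi,g\rangle\le C\epsilon .
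$$
So $|\rho_e|\le CK\epsilon\le\frac12$ there, and $M\le|\Delta z_e|\le CK\epsilon$. Since $\|\Delta y\|\le2r$, in all cases $\|\Delta z\|\le C\beta$ and $\|\rho\|\le C\beta$.

**Step 2: $\overline Q$ is close to $2\mathcal E$.** For any $x>0$, let $\hat x=X(0,A^\top x)$, with logarithmic coordinate $\hat z\perp\mathcal C$. Define $\Omega(x)=\Psi(x)-\Psi(\hat x)$. Since $d\hat x-dx\in\mathcal C$, we have $\langle\hat z,d\hat x\rangle=\langle\hat z,dx\rangle$. Hence
$$
\nabla\Omega(x)=\omega:=z-\hat z,\qquad\Pi\omega=y .
$$
The entries of $\omega$ have the signs of $x-\hat x$, which is orthogonal to every cut vector. Lemma 3 therefore gives $\|\omega\|_\infty\le2|V|\|y\|_\infty$.

Use a subscript $\sigma\in[0,1]$ for quantities at the point $x+\sigma\Delta x$. By Step 1,
$$
(z_\sigma-z)_e=\tfrac12\log\big(1+\sigma(2\rho_e+\rho_e^2)\big)=\sigma\rho_e\big(1+O(\beta)\big).
$$
In particular, $\|y_\sigma\|\le C\beta$ and $\|\omega_\sigma\|\le C\beta$. Recall that $v=-\nabla\Phi(y)+g$, that $\nabla\Phi(y)\in\mathcal C$, and that $v_e\rho_e=2q_e\ge0$. It follows that
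$$
\begin{aligned}
\langle\omega_\sigma,v+q\rangle&=-\langle z_\sigma,\nabla\Phi(y)\rangle+O\big(\beta(Q+\epsilon)\big)\\
&=-\langle y,\nabla\Phi(y)\rangle+\langle z_\sigma-z,\,v-g\rangle+O\big(\beta(Q+\epsilon)\big)\\
&=-\langle y,\nabla\Phi(y)\rangle+2\sigma Q+O\big(\beta(Q+\epsilon)\big).
\end{aligned}
$$
The integral of the left side over $\sigma$ is $\Delta\Omega/\eta$, whose average is zero. Also, $\langle y,\nabla\Phi(y)\rangle=2(\Phi(y)-\Phi(0))(1+O(r))$. For small $\beta$ we conclude that
$$
|2\mathcal E-\overline Q|\le C\beta(\overline Q+\epsilon). \tag{22}
$$

**Step 3: the lower bound.** The average of $A^\top\Delta x$ is zero. By (21),
$$
A^\top\overline q=-A^\top\overline g=-b+O(\epsilon r).
$$
Since $\overline q\ge0$, the definition (4) gives $\overline Q\ge\mathcal W(-b)-C\epsilon r$. Together with (22) and $\mathcal W(-b)\le C\epsilon$, this proves (11).

**Step 4: the upper bound.** Let $\Lambda=\frac12\log(1/\eta)$. Then $z_e+\Lambda=\frac12\log\big(x_e/(\eta x_e^*)\big)$, so
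$$
-C\log K\le z_e+\Lambda\le Cx_e/\eta. \tag{23}
$$
By convexity of $\Psi$ and Step 1,
$$
\Delta\Psi/\eta\le\langle z+\Delta z,v+q\rangle\le\langle z,v\rangle+\langle z,q\rangle+CQ .
$$
The upper bound in (23) and the formula for $q$ give
$$
\langle z,q\rangle\le-\Lambda Q+C\|v\|^2\le-\Lambda Q+C(\|y\|^2+\epsilon).
$$
Let $p'$ be an optimal flow in (4) for $\mu=-A^\top v$. Then $\|p'\|_1\le\mathcal W(-b)+C\epsilon r\le C\epsilon$, and $v+p'\in\mathcal C$. The lower bound in (23) gives
$$
\langle z,v\rangle=\langle y,v+p'\rangle-\langle z,p'\rangle\le C(\|y\|^2+\epsilon)+(\Lambda+C\log K)\|p'\|_1 .
$$
Averaging these three inequalities yields
$$
\Lambda\overline Q\le\Lambda\big(\mathcal W(-b)+C\epsilon r\big)+C\big(\overline Q+\mathcal E+\epsilon\log K\big).
$$
By (22), $\mathcal E\le C(\overline Q+\epsilon)$. For small $\eta$, the term $C\overline Q$ can be absorbed on the left, and we get
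$$
\overline Q\le\mathcal W(-b)+C\epsilon\big(r+\Lambda^{-1}\log K\big).
$$
Combining this with (22) and (11) proves (12). ∎

## E Proof of Theorem 3

Let $W_l$ be the weight matrix of layer $l$. Let $G_l$ and $\delta^{(l)}$ be the averages of $\nabla_{W_l}f_n$ and $\delta_n$ over its cohort. Whatever value backpropagation assigns to $\mathrm{relu}'(0)$, we have $u\,\mathrm{relu}'(u)=\mathrm{relu}(u)$. Hence Euler's identity holds:
$$
\langle W_l,G_l\rangle=\langle h,\,h-Y-\epsilon\delta^{(l)}\rangle .
$$
For the two chosen layers $l,l'$, with $\delta=\delta^{(l)}-\delta^{(l')}$, it follows that
$$
\tfrac12\Delta\big(\|W_l\|^2-\|W_{l'}\|^2\big)=\eta_t\epsilon\langle h,\delta\rangle+\tfrac12\eta_t^2\big(\|G_l\|^2-\|G_{l'}\|^2\big).
$$
By (13), the last term has absolute value at most $\eta_tK\max_nf_n\le\eta_tK(\|h-Y\|^2+\epsilon^2)$.

Sum over $t$ and divide by $\sum_t\eta_t$. The left side telescopes and tends to zero, because the weights are bounded. Along a subsequence that realizes $\mathcal E$, the weighted averages therefore satisfy $\epsilon|\langle\overline h,\delta\rangle|\le K(2\mathcal E+\epsilon^2)$. Jensen's inequality gives $\|\overline h-Y\|\le\sqrt{2\mathcal E}$, and (14) follows.

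On a bounded set of weights, $\|\nabla f_n\|^2$ is at most a constant times $f_n$. So if $\eta_t\to0$, condition (13) holds for every $K>0$. Letting $K\to0$ in (14) proves the last claim. ∎

## F Proof of Theorem 4

Write $\|y\|_H^2=\langle y,Hy\rangle$. For a fixed positive vector $\lambda$ and small $\eta$,
$$
\|y-\eta\Pi(\lambda\odot Hy)\|_H^2=\|y\|_H^2-2\eta\sum_e\lambda_e(Hy)_e^2+O(\eta^2\|y\|^2)\le(1-c\eta)^2\|y\|_H^2. \tag{24}
$$

**Part (a).** At an uncut neuron $j$, each $k_n$ is constant on the edges of $j$. Since $A^\top\nabla\phi_n=0$, we get $(A^\top v)_j=0$. If no neuron is cut, then $A^\top v\equiv0$. Thus $b=0$ and $p=v(y_\infty)=P(y_\infty,0)=0$.

In the setting of Theorem 1(b), (19) shows that the increments of $A^\top\tilde x$ are $O(\eta_t\nu^{-7/8})$, which is summable. Hence $A^\top x(t)$ converges, and so does $x(t)=X(y(t),A^\top x(t))$. The signs of the weights never change, so $w(t)$ converges.

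For constant $\eta$, as long as $\|z\|\le r$,
$$
\Delta z=-\eta\,(w^*)^{-2}\odot H(y-y_\infty)+O\big(\eta(r+\epsilon)\|y-y_\infty\|\big).
$$
By (24), for small $r$ and $\epsilon$, the distance $\|y-y_\infty\|_H$ contracts by a factor $1-c\eta$ in each round. Consequently, $\sum_t\|\Delta z\|\le C\|y(0)-y_\infty\|$. If $\|z(0)\|$ and $\epsilon$ are small, the run never leaves $\|z\|\le r$, and $z$ converges linearly. The limit has excess loss $O(\|y_\infty\|^2)=O(\epsilon^2)$.

**Part (b).** Let $J$ be the Jacobian of $h$ with respect to $z$ at $w^*$. The rank condition gives $\operatorname{range}J^\top=\mathcal C$, and
$$
g(0)=\epsilon\sum_nk_n\odot J^\top\delta_n .
$$
Thus $g(0)/\epsilon$ and $b/\epsilon$ are linear functions on $\{\sum_n\delta_n=0\}$. The vectors $J^\top\delta_n$ can be any elements of $\mathcal C$ that sum to zero.

A cut neuron $j$ has an incoming edge $e$ and an outgoing edge $e'$ with $S_e\ne S_{e'}$. Let $\pi$ be the indicator of a route through both, and take $J^\top\delta_n=((k_n)_e-(k_n)_{e'})\pi$. Then
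$$
b_j/\epsilon=\sum_n\big((k_n)_e-(k_n)_{e'}\big)^2>0 .
$$
So the linear function $b_j/\epsilon$ vanishes only on a hyperplane. Outside it, $\mathcal W(-b)=\epsilon\,\mathcal W(-b/\epsilon)>0$, and (8) gives $p\ne0$ for small $\epsilon$.

By (9), some $x_e(t)$ then grows linearly in $s_t$. Apply (18) to a route through this edge. For each large $t$, some edge $e'$ has $x_{e'}(t)\le C's_t^{-1/(D-1)}$, with $C'$ independent of $t$. By (20), $\|\nabla^2F(w(t))\|\to\infty$.

Now suppose that no cohort contains all devices. For any edge $e$, let $\pi$ be the indicator of a route through $e$, and take $J^\top\delta_n=((k_n)_e-1/N)\pi$. This gives $g_e(0)/\epsilon=1/|S_e|-1/N>0$. Hence, outside finitely many hyperplanes and for small $\epsilon$, every entry of $g(y_\infty)=g(0)+O(\epsilon^2)$ is nonzero. For large $t$, the small edge $e'$ above must have $p_{e'}=0$. On every edge with $p_{e'}=0$,
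$$
w_{e'}(t)\,\partial_{e'}F(w(t))\to g_{e'}(y_\infty)-p_{e'}=g_{e'}(y_\infty)\ne0 .
$$
Squaring and dividing by $w_{e'}(t)^2\le2C's_t^{-1/(D-1)}$ proves the last claim.

**Part (c).** After balancing, $x=X(y,0)$. One round therefore applies the map
$$
\mathcal S(y)=y+\Pi\log\Big(1+\frac{\eta\,v(y)}{2X(y,0)}\Big).
$$
Let $\lambda=1/(2X(0,0))$. On $\|y\|_H\le r$, the Jacobian of $\mathcal S$ is $I-\eta\Pi\operatorname{diag}(\lambda)H+O(\eta(r+\epsilon))$. By (24), for small $r$, $\epsilon$ and $\eta$, the map contracts the $H$-norm by a factor $1-c\eta$. Since $\|\mathcal S(0)\|_H\le C\eta\epsilon$, it maps the ball into itself for small $\epsilon$, and its fixed point has norm $O(\epsilon)$. Smoothness of $X$ gives linear convergence of the balanced weights. ∎

## G Toy Examples

**One neuron.** Let $h=w_2\,\mathrm{relu}(w_1)$ and $w^*=(1,1)$. Two devices have losses $f_n=\frac12(h-Y_n)^2$, with $Y_1=1-\epsilon$ and $Y_2=1+\epsilon$. Device $n$ trains only $w_n$. Then $b=-2\epsilon$, $P(0,b)=(0,2\epsilon)$ and $\mathcal W(-b)=2\epsilon$. Theorem 1 gives $h\to1-\epsilon$, with $w_1\to0$ and $w_2\to\infty$. Theorem 2 gives a floor of $\epsilon$ to leading order.

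We now construct runs that satisfy (10). For $u_1,u_2\in(0,1)$, the positive points $(w_1,w_2)$ and $(u_1w_1,u_2w_2)$ form an orbit of period two exactly when, with $h=w_1w_2$,
$$
1-u_1=\eta(h-Y_1)\frac{w_2}{w_1},\qquad 1-u_2=\eta(h-Y_2)\frac{w_1}{w_2}, \tag{25}
$$
$$
Y_1=h\,\frac{1+u_1u_2^2}{1+u_2},\qquad Y_2=h\,\frac{1+u_1^2u_2}{1+u_1}. \tag{26}
$$
At $u_2=1$, the ratio of the equations in (26) reads $Y_2/Y_1=1+\big(\frac{1-u_1}{1+u_1}\big)^2$. It has a simple root $u_1=1-2\sqrt{2\epsilon}+O(\epsilon)$, which persists for $u_2$ slightly below $1$. Then (26) determines $h>\max(Y_1,Y_2)$. The product and the ratio of the equations in (25) determine $\eta$ and $w_2/w_1$.

As $u_2\to1$, we have $\eta\to0$, $\eta w_2^2\to2$ and $\eta w_1^2\to0$. So for every sufficiently small $\eta$ there is such an orbit, and it satisfies (10) with $K=3$ and $r=O(\sqrt\epsilon)$. Its output alternates between the values $1\pm\sqrt{2\epsilon}+O(\epsilon)$. Its average excess loss is $\epsilon+O(\epsilon^{3/2})$, in agreement with (12).

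**Two neurons.** Let $h=(w_2\,\mathrm{relu}(w_1),\,w_4\,\mathrm{relu}(w_3))$. Device 3 trains all four weights, and devices 1 and 2 train two each. This is scenario (d) in Table 6 of Setayesh et al. (2023). The split by layers, $\{w_1,w_3\}$ and $\{w_2,w_4\}$, attains the minimum value $2$ of their bias term. So does the split by neurons, $\{w_1,w_2\}$ and $\{w_3,w_4\}$. The first split cuts both neurons and falls under Theorem 4(b). The second cuts neither and falls under Theorem 4(a).
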